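# COVERING SETS THE STOP COUNT: SHARP SAMPLING THRESHOLDS FOR RIGID MICROPHONE ARRAYS

Claude

*Autonomous unpublished manuscript*

## Abstract

A rigid array of $m$ microphones must be moved if it is to recover $K>m$ room modes. We ask at how many positions it has to stop. Counting equations suggests $K/m$, and we prove that $(1+o(1))K/m$ stops give full rank in every convex room, for all but countably many sizes of the array. However, full rank does not give stable recovery. As $K$ grows, the threshold for stability in any Lipschitz room is $\alpha_\star K$, where $\alpha_\star$ is the fractional covering number of the room by those translates of the array that fit inside it. Above the threshold, some design has bounded condition number. Below it, every design leaves an error floor that only exponentially long recording can remove, and we determine the lowest such floor. The two thresholds agree exactly when the array tiles the room. For a square grid we compute $\alpha_\star$ in closed form in a box, and to within $9/m$ over convex floor plans with four sufficiently long axis walls. At fixed array size, a single oblique wall raises the count from order $K/m$ to order $K/\sqrt m$. Moving the microphones to the rim of the square restores order $K/m$.

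## 1 Introduction

Each position of a microphone array has to be reached, surveyed and recorded, so the number of positions is a basic cost of measuring a room. Anonymous (2026) shows that one position resolves at most $m$ directions of a $K$-mode field, while a Brownian trajectory resolves them all. Its averaged information matrix is well conditioned uniformly in $K$ exactly when the array's translates cover the room. The experiment in that paper lies between these extremes. It holds the array still at each of a few positions and counts the resolved directions as positions are added. The theory there gives no law for this count.

This paper finds the law for large $K$. The field carries $K$ degrees of freedom spread evenly over the room, and each region needs its share of the samples. A rigid array cannot serve regions independently. Near a wall only some of its microphones are available, and the rest land where samples may already be plentiful. Allocating stops is therefore a covering problem. We show that, to leading order, it is nothing more than that. The contributions are the following.

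- The fraction of directions that $\alpha K$ well-chosen stops resolve, with an exponential converse and the sharp stability threshold $\alpha_\star$, for every array and every Lipschitz room, convex or not (Theorem 1).
- The exact limiting Bayes-risk floor at each budget of stops, adaptive designs included (Corollary 1).
- The rank threshold $1/m$ in convex rooms, and the order of the instability between the two thresholds (Theorem 2 and Corollary 2).
- The value of $\alpha_\star$ for square grids, the square-root law caused by oblique walls, and an array that avoids it (Propositions 2 and 3, Theorem 3).

## 2 Related work

**Moving arrays.** The model, the placement domain and the coverage count come from Anonymous (2026), as does the decomposition of four-facet rooms used in Section 5. Coverage there decides whether uniform conditioning is possible, and the fractional covering number here says how many stops it takes. Mobile sampling theory (Unnikrishnan & Vetterli, 2013; Gröchenig et al., 2015) charges for the path length of one sensor, which is a different resource.

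**Density of free samples.** Landau (1967) proved that stable sampling of bandlimited functions requires the Nyquist density. Ortega-Cerdà & Pridhnani (2012) and Gröchenig & Klotz (2024) extend the condition to spectral subspaces of elliptic operators. The local counting principle behind our converse is theirs. The version proved here counts the lost directions and shows that they are lost exponentially, as happens for polynomials sampled at equispaced points (Platte et al., 2011).

**Designs near the critical density.** Unions of lattice cosets sample bandlimited functions at nearly the Nyquist density (Papoulis, 1977; Venkataramani & Bresler, 2000; Agora et al., 2015), and we use them as local building blocks. Huang (2026) assembles local Paley–Wiener sampling sets into near-critical designs for polynomials, with a small correction at the boundary. Our construction has a similar outline. In those works every point is chosen freely. Here each stop puts samples in $m$ separate regions, and one design must work in all of them.

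**Samples in groups.** Adcock et al. (2017) give sufficient gap conditions for bunched samples on the line, where no wall restricts the bunch. Spectral sparsification selects $(1+\epsilon)K$ weighted points (Batson et al., 2012), or $O(K)$ weighted blocks of any rank (de Carli Silva et al., 2016). In a covered room, giving each selected point its own stop yields $(1+\epsilon)K$ stops. That is the best general bound we know from earlier work, and it is a factor $m$ above the rank bound. Theorem 1 determines the true constant. Fractional covering itself is classical (Lovász, 1975; Artstein-Avidan & Slomka, 2015).

## 3 Setup

The room is a bounded connected open set $\Omega\subset\mathbb R^d$ with Lipschitz boundary, scaled to unit volume. Its Neumann eigenpairs $(\lambda_k,\varphi_k)$ are listed in increasing order, with $\varphi_k$ real and orthonormal. Write $V_K=\operatorname{span}\{\varphi_1,\dots,\varphi_K\}$, with the $L^2(\Omega)$ norm $\|\cdot\|$.

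The array is a set $L\subset\mathbb R^d$ of $m\ge2$ offsets, moved by translation. Its placement domain $D=\{x:x+L\subset\overline\Omega\}$ is assumed to have interior points. The array *covers* the room if $D+L=\overline\Omega$. It *tiles* the room if, for some measurable $E$, the sets $E+p$ with $p\in L$ partition $\Omega$ up to null sets.

A finite set of stops $X\subset D$ has the Gram matrix $G_X$, the matrix in the basis $(\varphi_k)_{k\le K}$ of the quadratic form
$$G_X[f]=\sum_{x\in X}\sum_{p\in L}f(x+p)^2 .$$

A *stop density* is an integrable function $\rho\ge0$ that vanishes outside $D$. It produces the microphone density $\kappa_\rho(z)=\sum_{p\in L}\rho(z-p)$. The choice $\rho=\mathbf 1_D$ gives the coverage count $\kappa$ of Anonymous (2026). The fractional covering number and the covering profile are
$$\alpha_\star=\inf\Big\{\int\rho:\ \kappa_\rho\ge1\text{ a.e. on }\Omega\Big\},\qquad F(\alpha)=\sup_{\int\rho\le\alpha}\int_\Omega\min(1,\kappa_\rho).\tag{1}$$
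Neither involves the eigenfunctions.

In statements about risk, the field $f\in V_K$ has independent $\mathcal N(0,\tau^2)$ coefficients. A snapshot at $x$ returns the values $f(x+p)$ with independent $\mathcal N(0,\sigma^2)$ errors. Let $\mathcal R_K(\alpha,T)$ be the infimum of $\mathbb E\|\hat f-f\|^2$ over all estimators and all designs, adaptive or not, that take $T$ snapshots at no more than $\alpha K$ distinct positions.

The room, the array, $\sigma$ and $\tau$ stay fixed as $K\to\infty$. Constants $c,C>0$ may depend on any fixed parameter, but never on $K$ or $T$.

## 4 How many stops recovery takes

**Proposition 1** (Covering and tiling)**.** *We have $F(\alpha)\le\min(1,m\alpha)$, and $F(\alpha)=1$ if and only if $\alpha\ge\alpha_\star$. The number $\alpha_\star$ is finite if and only if the array covers the room, and then $1/m\le\alpha_\star\le|D|$. Moreover, $\alpha_\star=1/m$ if and only if the array tiles the room.*

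*Proof.* Replacing $\rho$ by $\min(\rho,1)$ does not change $\min(1,\kappa_\rho)$. Densities bounded by one form a weakly compact convex subset of $L^2(D)$, and $\int\min(1,\kappa_\rho)$ is concave and continuous. So the supremum in (1) is attained, and so is the infimum when it is finite. Together with $\int\kappa_\rho=m\int\rho$, this gives the claims on $F$ and the bound $\alpha_\star\ge1/m$.

If $\alpha_\star<\infty$, the closed set $D+L$ has full measure in $\Omega$ and hence equals $\overline\Omega$. Conversely, coverage makes $\mathbf 1_D$ feasible.

Finally, $\alpha_\star=1/m$ means that $\kappa_\rho=\mathbf 1_\Omega$ a.e. for some $\rho$. A tiling provides $\rho=\mathbf 1_E$. For the converse, choose a linear functional $\ell$ with a unique minimizer $p_1$ on $L$. Then
$$\rho(x)=\mathbf 1_\Omega(x+p_1)-\sum_{p\ne p_1}\rho(x+p_1-p)\quad\text{a.e.}$$
Each argument in the sum lowers $\ell$ by at least a fixed amount, and $\rho$ has bounded support. Induction over slabs shows that $\rho$ is integer-valued. Since $0\le\rho\le1$, it is the indicator of a tile. □

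**Theorem 1** (Resolved directions)**.** *Fix $\alpha,\epsilon>0$. There are $c,C>0$ such that the following hold for all large $K$.*

*(a) For some $X$ with $|X|\le\alpha K$, at least $(F(\alpha)-\epsilon)K$ eigenvalues of $G_X$ are at least $cK$.*

*(b) For every $X$ with $|X|\le\alpha K$, at most $(F(\alpha)+\epsilon)K$ eigenvalues of $G_X$ exceed $\exp(-cK^{1/d})$.*

*(c) If $\alpha>\alpha_\star$, some $X$ with $|X|\le\alpha K$ satisfies $cK\,I_K\preceq G_X\preceq CK\,I_K$.*

The design draws all its stops from cosets of one lattice, using more cosets where $\rho$ is larger. Each microphone translates these cosets to another part of the room. A small region therefore receives cosets from several microphones, and it is sampled stably once their combined density reaches the Nyquist density. The relative phases change with $K$, but independent uniform phases keep the same law under any shift, which makes the bounds uniform. The converse builds many fields that are exponentially small outside an undersampled region. Appendix A gives both proofs.

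**Corollary 1** (Risk floor)**.** *If $T\ge\alpha K$ and $\log T=o(K^{1/d})$, then*
$$\frac{\mathcal R_K(\alpha,T)}{\tau^2K}\longrightarrow1-F(\alpha).$$
*If $\alpha>\alpha_\star$, then $\mathcal R_K(\alpha,T)\le C\sigma^2K/T$ for all large $K$ and all $T\ge\alpha K$.*

For $1/m<\alpha<\alpha_\star$ the floor is positive although there are more equations than unknowns. The next result shows that missing rank is not the cause. Let
$$\Lambda_K(\alpha)=\sup_{|X|\le\alpha K}\lambda_{\min}(G_X).$$

**Theorem 2** (Rank threshold)**.** *Let $\Omega$ be convex, and consider the dilations $tL$, $t>0$, that fit inside $\Omega$.*

*(a) For all but countably many $t$, the least number of stops that makes $G_X$ invertible is $(1+o(1))K/m$.*

*(b) For almost every $t$ such that $tL$ covers the room, and for every $\alpha>1/m$, we have $\Lambda_K(\alpha)\ge\exp(-CK^{1/d}\log\log K)$ for all large $K$.*

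A very small array nearly tiles any room, so Theorem 1 gives it almost full rank with $K/m$ stops. Minors are analytic in the size of the array, so the rank survives as the array grows, even where the conditioning does not.

**Corollary 2** (Three regimes)**.** *In a convex room, for almost every covering dilation of the array and all large $K$,*
$$\Lambda_K(\alpha)=\begin{cases}0,&\alpha<1/m,\\ \exp\big(-K^{1/d+o(1)}\big),&1/m<\alpha<\alpha_\star,\\ \text{at least }cK,&\alpha>\alpha_\star.\end{cases}$$

*Remark 1 (Evenly spread stops).* Suppose $\alpha K$ stops equidistribute over $D$. Their microphone density is $\alpha\kappa/|D|$, so by Proposition 5 they are exponentially unstable whenever $\alpha<|D|/\kappa_{\min}$, where $\kappa_{\min}=\operatorname{ess\,inf}_\Omega\kappa$. An aligned grid that covers a box has $\kappa_{\min}=1$. A small grid with evenly spread stops thus needs nearly $K$ of them, as many as a single microphone.

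## 5 The stop count from geometry

Let $L=\{0,s,\dots,(n-1)s\}^2$ be a horizontal grid, with $m=n^2$, in a prism over a closed convex polygon $P$. The covering problem splits over horizontal slices. Undoing the volume normalization, $\alpha_\star$ is the minimum of $|P|^{-1}\int\rho$ over planar stop densities with $\kappa_\rho\ge1$ on $P$.

**Proposition 2** (Boxes)**.** *Let $P$ be an aligned rectangle with sides $\ell_i=q_ins+r_i$, where $q_i\ge1$ is an integer and $0\le r_i<ns$. Then*
$$\alpha_\star=\prod_{i=1}^2\frac{q_is+\min(r_i,s)}{\ell_i}\le\frac4{(n+1)^2}.$$

In a box, then, rigidity costs less than a factor of four over the rank bound. Oblique walls behave differently. Define the *obliquity* of $P$ by summing over its edge vectors $v$:
$$\operatorname{obl}(P)=\sum_v\min(|v_1|,|v_2|).$$
It vanishes only for aligned rectangles.

**Theorem 3** (Square-root law)**.** *Suppose $P$ has facets in all four axis directions, each of length at least $(n+1)s$. Then*
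$$\frac{s\operatorname{obl}(P)}{|P|}\ \le\ \alpha_\star\ \le\ \frac{s\operatorname{obl}(P)}{|P|}+\frac9m.\tag{2}$$
*In particular, if the size $a=ns$ is fixed below the shortest axis facet, then as $m\to\infty$,*
$$\alpha_\star=\frac{a\operatorname{obl}(P)}{|P|\sqrt m}+O(1/m).$$

Along an oblique wall runs a strip, of width proportional to $s$, that only a corner microphone can enter. Every degree of freedom in the strip needs its own stop. The rest of the room costs only $O(K/m)$ stops. Oblique facets play no part in the coverage certificate of Anonymous (2026), yet they set the leading term in (2).

**Proposition 3** (Hollow arrays)**.** *Keep only the $m=4(n-1)$ microphones on the rim of the grid. If the four axis facets of $P$ have length at least $ns$, and $P$ has width at least $2ns$ along one axis, then $\alpha_\star\le17/m$.*

For the same number of microphones the rim has a much finer spacing, so the costly strip is much thinner. Appendix B proves these three results.

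## 6 Worked values

**A measured room.** The array of Anonymous (2026) has $n=4$ and $s=42$ mm, and its plane cuts the room in a rectangle of $3.487$ by $2.469$ m. For the empty box, Proposition 2 gives $\alpha_\star\approx0.0645$, close to the rank bound $0.0625$. Evenly spread stops need $\alpha\ge0.914$ by Remark 1. For large $K$, planning the stops saves a factor of at least fourteen.

**An octagon.** Cut right isosceles triangles with legs of length $1$ from the corners of a square of side $3$, so that $|P|=7$ and $\operatorname{obl}(P)=4$. Take $a=0.8$ and $m=10^4$. The ratio $1/\alpha_\star$ is the number of modes stably recovered per stop. For the full grid it lies between $182$ and $219$. For a hollow array with the same $a$ and $m$ it is at least $588$.

## 7 Discussion

A rigid array has two thresholds. The number of microphones fixes when the modes become identifiable, and a linear program on the room fixes when they become recoverable in noise. The solution of that program also says where to put the stops.

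The results concern $K\to\infty$ with the array fixed, so the shortest wavelength eventually falls below the microphone spacing. They do not predict the counts measured by Anonymous (2026), whose array is much smaller than a wavelength. We give no explicit values for $c$ and $C$, and no verdict on conditioning at $\alpha=\alpha_\star$. We also do not know whether the exceptional dilations or the factor $\log\log K$ in Theorem 2 can be removed.

## AI use statement

This paper, including its proofs, was written by an AI model and has not been independently refereed. No simulations were run. Section 6 evaluates the stated formulas.

## A Proofs for Section 4

Write $\omega=\sqrt{\lambda_K}$, and let $v_d$ be the volume of the unit ball. Throughout, $K$ is large. We use three published facts.

First, Weyl's law holds on Lipschitz domains (Netrusov & Safarov, 2005):
$$K/\omega^d\to v_d/(2\pi)^d.\tag{3}$$

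Second, for some $\beta>0$ and all $0<t\le1$, the Neumann heat kernel satisfies (Auscher & Tchamitchian, 2001)
$$0\le k_t(y,w)\le Ct^{-d/2}e^{-c|y-w|^2/t},\qquad |k_t(z,w)-k_t(y,w)|\le Ct^{-d/2}\big(|z-y|/\sqrt t\big)^{2\beta}.\tag{4}$$
In particular, eigenfunctions are continuous on $\overline\Omega$, and $(1-\nabla^2)^{-d}$ is bounded from $L^2$ to $L^\infty$. The last statement also holds on $\mathbb R^d$.

Third is Cartan's estimate (Levin, 1996, Lecture 11, applied along a finite chain of discs). Let $\mathcal O\subset\mathbb C$ be a neighborhood of a compact interval $I$. Suppose $g$ is holomorphic on $\mathcal O$, with $|g|\le e^A$ there and $\max_I|g|\ge1$. Then, with constants depending only on $I$ and $\mathcal O$,
$$\big|\{t\in I:|g(t)|<e^{-yA}\}\big|\le Ce^{-cy}\qquad(y>0).\tag{5}$$

### A.1 Fields at the wavelength scale

Call a family of finite sets, indexed by $K$, *thin* if each ball of radius $1/\omega$ contains a number of points bounded independently of $K$.

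**Lemma 1** (Oscillation)**.** *For each $f\in V_K$ there is $\Psi\in L^2(\Omega)$ with $\|\Psi\|\le C_\Omega\|f\|$ and*
$$|f(z)-f(y)|\le(\omega|z-y|)^\beta\,\Psi(y)\qquad\text{whenever }|z-y|\le1/\omega.$$
*Moreover, $\sum_{z\in Z}f(z)^2\le CK\|f\|^2$ for thin $Z\subset\overline\Omega$. In particular, $\|f\|_\infty\le C\sqrt K\|f\|$.*

*Proof.* With $t=\omega^{-2}$, write $f=e^{t\nabla^2}g$, where $\|g\|\le e\|f\|$. For $|z-y|\le\sqrt t$, the geometric mean of the two bounds in (4) gives
$$|k_t(z,w)-k_t(y,w)|\le C(\omega|z-y|)^\beta\,\omega^de^{-c\omega^2|y-w|^2}.$$
Take $\Psi(y)=C\omega^d\int_\Omega e^{-c\omega^2|y-w|^2}|g(w)|\,dw$ and apply Young's inequality.

For the second claim, average $f(z)^2\le2f(y)^2+2\Psi(y)^2$ over $y\in\Omega\cap B(z,1/\omega)$, a set of volume at least $c\omega^{-d}$. Then sum over $z$ and use (3). □

**Lemma 2** (Filter)**.** *Fix $0<a<b$ and $\delta>0$. For large $\omega$ there is an even continuous integrable function $h:\mathbb R\to[0,1]$, with Fourier transform supported in $[-\delta,\delta]$, such that*
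$$1-h(\mu)\le e^{-c\omega}\quad(|\mu|\le a\omega),\qquad (1+\mu^2)^dh(\mu)\le e^{-c\omega}\quad(|\mu|\ge b\omega).$$

*Proof.* Put $r=(b-a)/2$ and $l=\lfloor\delta r\omega/(2e)\rfloor$. Let $k$ be the probability density proportional to $\operatorname{sinc}^{2l}(\delta\mu/(2l))$, where $\operatorname{sinc}x=\sin(x)/x$. Its Fourier transform is supported in $[-\delta,\delta]$.

The unnormalized function is at least $1/2$ for $|\mu|\le1/\delta$. Hence $k(\mu)\le\delta\big(r\omega/(e|\mu|)\big)^{2l}$, and
$$y^{2d}\int_{|\mu|\ge y}k\le C\omega^{2d+1}e^{-2l}\qquad(y\ge r\omega).$$
Set $h=\mathbf 1_{[-(a+r)\omega,(a+r)\omega]}*k$. The first claim follows with $y=r\omega$. The second follows with $y=|\mu|-(a+r)\omega$, which is at least $r|\mu|/b$. □

**Lemma 3** (Localization)**.**

*(a) Fix a compact $S\subset\Omega$ and $\eta>0$. For each $f\in V_K$ there is $g\in L^2(\mathbb R^d)$, with spectrum in $\{|\xi|\le(1+\eta)\omega\}$, such that $\|g\|_{L^2(\mathbb R^d)}\le\|f\|$ and $|f-g|\le e^{-c\omega}\|f\|$ on $S$.*

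*(b) Fix an open $U\subset\Omega$ and $\epsilon>0$. There is a subspace $W\subset V_K$ of dimension at least $(|U|-\epsilon)K$ whose elements satisfy $|f|\le e^{-c\omega}\|f\|$ on $\overline\Omega\setminus U$.*

*Proof.* We use the finite-propagation method of Cheeger et al. (1982). For $h$ as in Lemma 2, consider
$$h\big(\sqrt{-\nabla^2}\big)=\frac1{2\pi}\int_{-\delta}^{\delta}\hat h(t)\cos\big(t\sqrt{-\nabla^2}\big)\,dt.$$
Call this operator $H$ for the Neumann Laplacian and $H_0$ for the Laplacian on $\mathbb R^d$. If $g$ is supported in $\Omega$ at distance greater than $\delta$ from the wall, its free wave does not reach the wall by time $\delta$. So $Hg=H_0g$, and this function is supported within distance $\delta$ of the support of $g$. By self-adjointness, for every $f\in L^2(\Omega)$ extended by zero, $Hf=H_0f$ at points of $\Omega$ farther than $\delta$ from the wall.

(a) Take $a=1$, $b=1+\eta$ and $\delta<\operatorname{dist}(S,\partial\Omega)$. Lemma 1 gives $\|f-Hf\|_\infty\le C\sqrt Ke^{-c\omega}\|f\|$. Let $g$ be the part of $H_0f$ with frequencies $|\xi|\le b\omega$. Its norm is at most $\|f\|$, and
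$$\|H_0f-g\|_\infty\le C\|(1-\nabla^2)^d(H_0f-g)\|_{L^2(\mathbb R^d)}\le Ce^{-c\omega}\|f\|.$$
Decreasing $c$ absorbs the prefactors.

(b) Choose finitely many disjoint open cubes whose union $U'$ has closure in $U$, and numbers $0<a_0<a<1$, such that $a_0^d|U'|>|U|-\epsilon$. Take $b=1$ and $\delta<\operatorname{dist}(U',\mathbb R^d\setminus U)$. Let $W_0\subset H^1(\Omega)$ be spanned by the Dirichlet eigenfunctions of the cubes with eigenvalue at most $a_0^2\omega^2$, extended by zero. By (3) and lattice-point counting, $\dim W_0=(a_0^d|U'|+o(1))K$.

For $g\in W_0$,
$$\sum_k\lambda_k\langle g,\varphi_k\rangle^2=\|\nabla g\|^2\le a_0^2\omega^2\|g\|^2.$$
So the modes with $\lambda_k\le a^2\omega^2$ carry at least the fraction $1-a_0^2/a^2$ of $\|g\|^2$. The projection $f$ of $Hg$ onto $V_K$ therefore satisfies $\|f\|\ge c\|g\|$.

All discarded modes have $\lambda_k\ge\omega^2$, so $\|f-Hg\|_\infty\le C\|(1-\nabla^2)^d(f-Hg)\|\le Ce^{-c\omega}\|g\|$. Since $Hg$ vanishes outside $U$, the image of $W_0$ under the injective map $g\mapsto f$ is the required subspace. □

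### A.2 Lattice cosets

For $\eta>0$, let $J$ be the set of $k\in\mathbb Z^d$ for which $\eta(k+[0,1)^d)$ meets the closed ball of radius $1+2\eta$ about the origin. Put $q=|J|$. For a phase $u\in(\mathbb R/2\pi\mathbb Z)^d$, define the coset $\Gamma(u)=(\eta\omega)^{-1}(u+2\pi\mathbb Z^d)$. For every fixed cube $Q$, uniformly in $u$,
$$\lim_{K\to\infty}\frac{\#(\Gamma(u)\cap Q)}K=\frac{\eta^d}{v_d}|Q|,\qquad\text{and}\qquad\lim_{\eta\to0}\frac{q\eta^d}{v_d}=1.\tag{6}$$
The next lemma is the standard multicoset sampling bound.

**Lemma 4** (Multicoset sampling)**.** *Given phases $u_1,\dots,u_q$, let $A=(e^{ik\cdot u_l})_{l\le q,\,k\in J}$. If $g\in L^2(\mathbb R^d)$ has spectrum in $\{|\xi|\le(1+2\eta)\omega\}$, then*
$$\sigma_{\min}(A)^2\int|g|^2\le\Big(\frac{2\pi}{\eta\omega}\Big)^d\sum_{l=1}^q\sum_{z\in\Gamma(u_l)}|g(z)|^2\le q^2\int|g|^2.$$

*Proof.* Rescale so that $\eta\omega=1$. Fourier inversion and Parseval's identity on $[0,1)^d$ give
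$$\sum_{z\in\Gamma(u)}|g(z)|^2=(2\pi)^{-2d}\int_{[0,1)^d}\Big|\sum_{k\in J}e^{ik\cdot u}\hat g(\xi+k)\Big|^2d\xi.$$
Sum over the phases, and use $\|A\|\le q$ and Plancherel's theorem. □

### A.3 Construction of the stops

We first allow some extra microphones that are not attached to the array. They are removed or replaced afterwards.

**Proposition 4** (Completion)**.** *Fix $\alpha,\epsilon>0$. For all large $K$ there are thin sets $X\subset D$ and $Z\subset\Omega$ with $|X|\le\alpha K$, $|Z|\le(1-F(\alpha)+\epsilon)K$ and*
$$G_X[f]+\sum_{z\in Z}f(z)^2\ge cK\|f\|^2\qquad(f\in V_K).\tag{7}$$
*The sets $X+L$ lie in a compact subset of $\Omega$ independent of $K$.*

*Proof.* **Step density.** The boundary of $D$ lies in $\bigcup_p(\partial\Omega-p)$, so it is null. The map $\rho\mapsto\int\min(1,\kappa_\rho)$ is continuous in $L^1$. Shrinking an optimal density slightly and approximating it, we obtain $\rho=\sum_ib_i\mathbf 1_{Q_i}$ with
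$$\int\rho<\alpha,\qquad\int_\Omega(1-\kappa_\rho)_+<1-F(\alpha)+\epsilon.$$
Here $b_i>0$, and the $Q_i$ are finitely many disjoint closed cubes in the interior of $D$. We take their diameters smaller than the least distance between two microphones.

Next choose finitely many disjoint closed cubes $U_j\subset\Omega\setminus\bigcup_{i,p}\partial(Q_i+p)$, and closed cubes $U_j'$ in their interiors, such that $\Omega'=\Omega\setminus\bigcup_jU_j'$ has measure less than $\epsilon$. Let
$$I_j=\{(i,p):U_j\subset Q_i+p\}.$$
On $U_j$, the function $\kappa_\rho$ has the constant value $\kappa_j=\sum_{(i,p)\in I_j}b_i$. By the diameter condition, each index $i$ occurs in $I_j$ at most once.

**Points.** Assign $\lceil qb_i\rceil$ phases to each $Q_i$, and put the points of the corresponding cosets that lie in $Q_i$ into $X$. Assign $\lceil q(1-\kappa_j)_+\rceil$ further phases to each $U_j$, and put the points of their cosets that lie in $U_j$ into $Z_1$. Both sets are thin. By (6), we can fix $\eta$ so small that, for all large $K$ and all phases,
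$$|X|\le\alpha K,\qquad|Z_1|\le(1-F(\alpha)+\epsilon)K.$$

**Phases.** Draw all phases independently and uniformly. If $(i,p)\in I_j$ and $u$ is a phase of $Q_i$, then microphone $p$ visits every point of $\Gamma(u+\eta\omega p)\cap U_j$. Together with $Z_1$, the cube $U_j$ is sampled along at least $q\kappa_j+q(1-\kappa_j)_+\ge q$ cosets. Select $q$ of them by a rule fixed before the draw.

Their phases are deterministic shifts of distinct drawn phases, so they are independent and uniform. The law of the associated matrix $A_j$ of Lemma 4 thus does not depend on $K$. Its determinant is a nonzero trigonometric polynomial in the phases, because different permutations contribute different monomials. So $A_j$ is almost surely invertible.

There are finitely many $j$. A union bound gives $c_0>0$, independent of $K$, such that $\sigma_{\min}(A_j)\ge c_0$ for all $j$ with positive probability. For each $K$, fix phases with this property. Let $\Gamma_j$ be the union of the $q$ cosets selected for $U_j$. They are distinct because $A_j$ is invertible.

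**Interior estimate.** Let $f\in V_K$ have norm one. All error terms below are uniform in $f$. Take $g$ from Lemma 3(a) with $S=\bigcup_jU_j$. Fix a smooth $\chi$ supported in $U_j$, with $0\le\chi\le1$ and $\chi=1$ on $U_j'$. Let $\tilde\chi$ be its part with frequencies $|\xi|\le\eta\omega$, so that $\|\chi-\tilde\chi\|_\infty\to0$.

Apply the lower bound of Lemma 4 to $\tilde\chi g$, and then its upper bound to $g$ to control $(\chi-\tilde\chi)g$ on $\Gamma_j$:
$$\begin{aligned}\|g\|_{L^2(U_j')}&\le\|\tilde\chi g\|_{L^2(\mathbb R^d)}+o(1)\\&\le C\omega^{-d/2}\|\tilde\chi g\|_{\ell^2(\Gamma_j)}+o(1)\\&\le C\omega^{-d/2}\|g\|_{\ell^2(\Gamma_j\cap U_j)}+o(1).\end{aligned}$$
Replacing $g$ by $f$ at both ends costs $O(e^{-c\omega})$. Since $\Gamma_j\cap U_j\subset(X+L)\cup Z_1$, squaring and summing over $j$ gives
$$\int_{\Omega\setminus\Omega'}f^2\le\frac CK\Big(G_X[f]+\sum_{z\in Z_1}f(z)^2\Big)+o(1).\tag{8}$$

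**Remainder.** Choose $\theta\in(0,1]$, depending only on $\Omega$, with $2\theta^{2\beta}C_\Omega^2\le1/2$. Cut $\Omega'$ by a grid of cubes of diameter $\theta/\omega$, and let $Z_2$ contain one point from each nonempty piece. This set is thin. The closure of $\Omega'$ has measure less than $\epsilon$, so $|Z_2|\le C_1\epsilon K$ for large $K$, where $C_1$ depends only on $\Omega$.

On the piece containing $z\in Z_2$, Lemma 1 gives $f(y)^2\le2f(z)^2+2\theta^{2\beta}\Psi(y)^2$. Integrating,
$$\int_{\Omega'}f^2\le2\omega^{-d}\sum_{z\in Z_2}f(z)^2+\frac12.\tag{9}$$
Adding (8) and (9) proves (7) for $Z=Z_1\cup Z_2$. To obtain the stated size of $Z$, run the argument with $\epsilon/(1+C_1)$ in place of $\epsilon$. □

*Proof of Theorem 1(a) and (c).* By (7), $G_X[f]\ge cK\|f\|^2$ for all $f\in V_K$ that vanish on $Z$. These form a subspace of dimension at least $(F(\alpha)-\epsilon)K$, which gives (a) by the min–max principle.

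For (c), apply Proposition 4 with budget $\alpha_\star$ and $\epsilon=\alpha-\alpha_\star$. Since $F(\alpha_\star)=1$, we have $|Z|\le(\alpha-\alpha_\star)K$. The array covers the room, so for each $z\in Z$ we can add one stop that puts a microphone at $z$. The enlarged set $X'$ has at most $\alpha K$ stops, and $G_{X'}[f]$ is at least half the left side of (7). It is thin because $X'\subset X\cup(Z-L)$, so Lemma 1 gives the upper bound. □

### A.4 The converse and the risk floor

**Proposition 5** (Undersampled regions)**.** *Suppose that $K^{-1}\sum_{x\in X_K}\delta_x$ converges weakly to a finite measure $\nu$ along a sequence $K\to\infty$. Let $\rho$ be the density of the absolutely continuous part of $\nu$. For each $\epsilon>0$ there is $c>0$ such that, eventually, at most*
$$\Big(\int_\Omega\min(1,\kappa_\rho)+4\epsilon\Big)K$$
*eigenvalues of $G_{X_K}$ exceed $e^{-c\omega}$.*

*Proof.* The normalized counting measures of the microphone positions converge to $\mu=\nu*\sum_p\delta_p$, whose absolutely continuous part has density $\kappa_\rho$. Let $A$ be the set $\{z\in\Omega:\kappa_\rho(z)<1\}$, minus a null set carrying the singular part of $\mu$. Then
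$$1-|A|+\mu(A)=\int_\Omega\min(1,\kappa_\rho).$$
Choose a compact $A'\subset A$ with $|A'|>|A|-\epsilon$. Then choose an open $U\supset A'$ with $\overline U\subset\Omega$ and $\mu(\overline U)<\mu(A')+\epsilon$. Eventually at most $(\mu(A)+2\epsilon)K$ microphone positions lie in $U$.

Take $W$ from Lemma 3(b), and restrict to the fields that vanish at those positions. The resulting subspace has dimension at least $(|A|-\mu(A)-4\epsilon)K$. On it, $G_{X_K}[f]\le m|X_K|e^{-2c\omega}\|f\|^2$. Since $|X_K|=O(K)$, the min–max principle finishes the proof. □

*Proof of Theorem 1(b).* Otherwise, for every $j$ there are $K_j\ge j$ and a set of at most $\alpha K_j$ stops with more than $(F(\alpha)+\epsilon)K_j$ eigenvalues above $\exp(-K_j^{1/d}/j)$. Since $D$ is compact, the normalized counting measures converge along a subsequence, and the limit has $\int\rho\le\alpha$. By (3), this contradicts Proposition 5 applied with $\epsilon/4$. □

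*Proof of Corollary 1.* Suppose a design takes $T_x$ snapshots at each $x\in X$. The posterior covariance is
$$\Sigma=\Big(\tau^{-2}I_K+\sigma^{-2}\sum_{x\in X}T_xG_{\{x\}}\Big)^{-1},$$
and the least risk is $\mathbb E\operatorname{tr}\Sigma$. This holds for adaptive designs too, because the rule for choosing stops contributes no field-dependent factor to the likelihood (Anonymous, 2026, Lemma 3).

The sum is at most $TG_X$. So for every realized design, Theorem 1(b) gives
$$\operatorname{tr}\Sigma\ge\frac{(1-F(\alpha)-\epsilon)K}{\tau^{-2}+\sigma^{-2}T\exp(-cK^{1/d})}.$$
Conversely, take the stops of Theorem 1(a), and give each at least $\lfloor T/|X|\rfloor\ge T/(2\alpha K)$ snapshots. Then
$$\operatorname{tr}\Sigma\le(1-F(\alpha)+\epsilon)\tau^2K+C\sigma^2K/T.$$
Let $K\to\infty$ and then $\epsilon\to0$. With the stops of Theorem 1(c), the first term of the last bound is absent. □

### A.5 The rank threshold

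*Proof of Theorem 2.* Fix rational numbers $0<\epsilon<1/4$ and $t_1>\epsilon$ such that $x_*+t_1L\subset\Omega$ for some $x_*$. We treat $t\in[\epsilon,t_1]$. There are countably many such choices, so their exceptional sets can be combined at the end. Write $D_t$ and $F_t$ for the placement domain and profile of $tL$.

**A small array.** Choose $0<t_0<\epsilon$ with $|D_{t_0}|>1-\epsilon$. The density $\rho=\mathbf 1_{D_{t_0}}/m$ has $\int\rho\le1/m$, $\kappa_\rho\le1$ and $\int\kappa_\rho=|D_{t_0}|$. Hence $F_{t_0}(1/m)>1-\epsilon$.

By the proof of Theorem 1(a), there is a set $X$ of at most $K/m$ stops for $t_0L$ whose Gram matrix has at least $r=\lceil(1-\epsilon)K\rceil$ eigenvalues of size at least one. Its microphone positions lie in a compact subset of $\Omega$ independent of $K$.

**Continuation.** For $t=(1-\theta)t_0+\theta t_1$ in $I=[t_0,t_1]$, move each stop to $x(t)=(1-\theta)x+\theta x_*$. Then
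$$x(t)+tp=(1-\theta)(x+t_0p)+\theta(x_*+t_1p).$$
By convexity, these points stay in a fixed compact set $S\subset\Omega$, and their speeds are bounded. Let $M(t)$ be the matrix with entries $\varphi_k(x(t)+tp)$, with rows indexed by $(x,p)$ and columns by $k\le K$.

The function $\varphi_k(z)e^{\sqrt{\lambda_k}\,y}$ is harmonic on $\Omega\times(-1,1)$ and bounded by $C\sqrt Ke^\omega$. Interior derivative estimates for harmonic functions extend $\varphi_k$ holomorphically to a complex neighborhood of $S$ independent of $k$, with a bound of the same form. Thus $M$ is holomorphic on a fixed neighborhood $\mathcal O$ of $I$, and $\|M(t)\|\le e^{2\omega}$ there for large $K$.

Let $Y_1$ and $Y_2$ contain the first $r$ left and right singular vectors of $M(t_0)$, and put $g_K(t)=\det(Y_1^\top M(t)Y_2)$. Then
$$|g_K(t_0)|\ge1,\qquad|g_K|\le e^{2\omega K}\ \text{ on }\mathcal O.\tag{10}$$

**Part (a).** Each $g_K$ has finitely many zeros in $I$. Outside the countable union of these zero sets, $M(t)$ has rank at least $r$ for all large $K$. A nonzero field is real analytic in $\Omega$, so it cannot vanish on all of $D_t+tp$. While the rank is below $K$, one more stop can therefore raise it. Thus $K/m+\epsilon K$ stops give full rank. At least $K/m$ are needed, and $\epsilon$ is arbitrary.

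**Part (b).** Let $K_j=\lceil(1+\epsilon)^j\rceil$. Apply (5) and (10) with $y$ a large multiple of $\log j$. By the Borel–Cantelli lemma, for almost every $t\in I$ and all large $K$ in this sequence,
$$|g_K(t)|\ge\exp(-C\omega K\log\log K).$$
Fix such a $t$ for which $tL$ covers the room. Let $\zeta_1\ge\zeta_2\ge\cdots$ be the singular values of $M(t)$, and put $r'=r-\lceil\epsilon K\rceil$. Since
$$|g_K(t)|\le\zeta_1\cdots\zeta_r\le e^{2\omega K}\zeta_{r'}^{\,r-r'},$$
we obtain $\zeta_{r'}\ge\exp(-C\omega\log\log K)$.

Let $W\subset V_K$ be the orthogonal complement of the first $r'$ right singular vectors. Its dimension $l$ is at most $2\epsilon K+1$. For a basis $(w_i)$ of $W$, choose $z_1,\dots,z_l\in\overline\Omega$ maximizing $|\det(w_i(z_j))|$. By Cramer's rule the associated Lagrange functions are bounded by one, so
$$\|w\|\le\|w\|_\infty\le\sum_{j=1}^l|w(z_j)|\qquad(w\in W).$$
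Write $f\in V_K$ as $f_0+w$, with $w\in W$ and $f_0\perp W$. Then $\|f_0\|\le\|M(t)f\|/\zeta_{r'}$. By Lemma 1,
$$\|f\|\le\|f_0\|+\sum_j|f(z_j)|+l\|f_0\|_\infty\le\sum_j|f(z_j)|+CK^{3/2}\zeta_{r'}^{-1}\|M(t)f\|.$$
Add one stop for each $z_j$, which coverage permits. The design has at most $K/m+2\epsilon K+1$ stops, and its least eigenvalue is at least $\exp(-C\omega\log\log K)$.

For $K_{j-1}<K\le K_j$, use the design built for $K_j$. This is valid because $V_K\subset V_{K_j}$ and $K_j\le(1+\epsilon)K+1$. Given $\alpha>1/m$, choose $\epsilon$ with $(1+\epsilon)(1/m+2\epsilon)<\alpha$. □

*Proof of Corollary 2.* The first case is the bound $\operatorname{rank}G_X\le m|X|$. In the second, $F(\alpha)<1$ by Proposition 1, so Theorem 1(b) and Theorem 2(b) give the two bounds. The third is Theorem 1(c). □

## B Covering proofs

Here $D$ is the planar placement domain and $|\cdot|$ is area.

### B.1 Boxes

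*Proof of Proposition 2.* The constraints couple only points in the same coset of $s\mathbb Z^2$. Let $P=[0,\ell_1]\times[0,\ell_2]$. For $z\in[0,s)^2$, the coset of $z$ meets $P$ in an $N_1\times N_2$ grid, where $N_i=\lfloor(\ell_i-z_i)/s\rfloor+1\ge n$.

This grid is covered by $\lceil N_1/n\rceil\lceil N_2/n\rceil$ blocks of size $n\times n$ lying inside it. Number its rows and columns from zero. There are equally many points whose two indices are multiples of $n$, and no block contains two of them. So no fractional cover is cheaper.

Now $\lceil N_i/n\rceil$ equals $q_i+1$ for $z_i\le r_i$ and $q_i$ otherwise. Integrating over $z$ gives the formula. Each factor is largest at $r_i=s$, where it equals $(q_i+1)/(q_in+1)\le2/(n+1)$. □

### B.2 Points reached by one microphone

Suppose the four axis facets of $P$ have length at least $ns$. Theorem 2 of Anonymous (2026) then provides a compact convex $R$ with
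$$P=R+[0,ns]^2,\qquad D=R+[0,s]^2,\qquad D+L=P.\tag{11}$$
In particular, $y\in D$ exactly when the cell $C_y=y-[0,s]^2$ meets $R$. Also, $D$ and $P$ have the same oblique edge vectors.

For each of the four steps $v\in\{\pm se_1,\pm se_2\}$, let $D_v=\{y\in D:y+v\notin D\}$. Every chord of $P$ parallel to $v$ has length at least $ns$, and meets $D_v$ in length at most $s$. Hence
$$|D_v|\le|P|/n.\tag{12}$$
Define the four corner sets $E_{\pm\pm}=D_{\pm se_1}\cap D_{\pm se_2}$, with independent signs, and let $E$ be their union.

**Lemma 5** (Corner sets)**.** *Every feasible density for the full grid satisfies $\rho\ge1$ a.e. on $E$. Moreover,*
$$s\operatorname{obl}(P)\le\sum|E_{\pm\pm}|\le s\operatorname{obl}(P)+4s^2.$$

*Proof.* By symmetry it is enough to treat $E_{++}$. Put $\tilde D=D-[0,\infty)^2$. Then $y\in\tilde D$ exactly when some $r\in R$ satisfies $r\ge y-(s,s)$ coordinatewise. We claim that
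$$E_{++}=\{y\in\tilde D:\ y+se_1\notin\tilde D,\ y+se_2\notin\tilde D\}.\tag{13}$$

If $y$ belongs to the right side, any such $r$ must have $r_1<y_1$ and $r_2<y_2$. So $r\in C_y$ and $y\in D$. Since $D\subset\tilde D$, we get $y\in E_{++}$.

Conversely, let $y\in E_{++}$ and suppose $y+se_i\in\tilde D$. Then some $r'\in R$ has $r'\ge y-(s,s)$ and $r'_i\ge y_i$. The segment from a point of $R\cap C_y$ to $r'$ lies in $R$ and meets the top or right side of $C_y$. So $y+se_2$ or $y+se_1$ lies in $D$, a contradiction. This proves (13).

**Forced stops.** For $y\in E_{++}$, (13) shows that $y$ is the only point of $y+L$ in $D$. Therefore $\kappa_\rho\big(y+(n-1)(s,s)\big)=\rho(y)$, and feasibility forces $\rho\ge1$ a.e. on $E_{++}$.

**Area.** Use the area-preserving coordinates $u=y_1-y_2$ and $w=(y_1+y_2)/2$. Then $\tilde D=\{w\le\psi(u)\}$, where $\psi$ is concave and piecewise linear, with slope falling from $1/2$ to $-1/2$. Put $\phi=1/2-|\psi'|$.

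An edge vector $v$ whose outward normal lies in the open first quadrant contributes
$$\tfrac12\big(|v_1|+|v_2|\big)-\tfrac12\big||v_1|-|v_2|\big|=\min(|v_1|,|v_2|)$$
to $\int\phi$. So the four quadrants together contribute $\operatorname{obl}(P)$.

By (13), the slice of $E_{++}$ at $u$ has length $\min(A(u),B(u))$, where
$$A(u)=\int_u^{u+s}\big(\tfrac12-\psi'\big),\qquad B(u)=\int_{u-s}^u\big(\tfrac12+\psi'\big).$$
The function $A$ rises from $0$ to $s$ and $B$ falls from $s$ to $0$, so they cross at some $u_0$. Both integrands are at least $\phi$. By Fubini's theorem,
$$|E_{++}|=\int_{-\infty}^{u_0}A+\int_{u_0}^\infty B\ge s\int\phi.$$

For the upper bound, split instead at a maximizer $u_*$ of $\psi$. The first integrand equals $\phi$ to the left of $u_*$, the second equals $\phi$ to the right, and both are at most one everywhere. Hence
$$|E_{++}|\le\int_{-\infty}^{u_*}A+\int_{u_*}^\infty B\le s\int\phi+\frac{s^2}2+\frac{s^2}2.$$
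Summing over the four quadrants finishes the proof. □

### B.3 The square-root law

*Proof of Theorem 3.* **Lower bound.** The facets have length at least $(n+1)s$, so $D$ has $[0,2s]^2$ as a Minkowski summand. Every axis-parallel chord of $D$ then has length at least $2s$, and $D_v\cap D_{-v}=\emptyset$. The four corner sets are therefore disjoint. Lemma 5 gives $\int\rho\ge|E|\ge s\operatorname{obl}(P)$ for every feasible $\rho$.

**Upper bound.** Take
$$\rho=\mathbf 1_E+\frac1n\sum_v\mathbf 1_{D_v}+\frac1{n^2}\mathbf 1_D.$$
By Lemma 5, (12) and $s^2\le|P|/m$,
$$\int\rho\le s\operatorname{obl}(P)+4s^2+\frac{4|P|}m+\frac{|P|}m\le s\operatorname{obl}(P)+\frac{9|P|}m.$$

It remains to check feasibility. For $z\in P$, the block $S=z-L$ meets $D$ by (11). If it meets $E$, then $\kappa_\rho(z)\ge1$.

Otherwise, assign to each $g\in S$ a point $y\in S\cap D$ nearest to it in the $\ell^1$ distance. Any step from $y$ toward $g$ stays in $S$ and so leaves $D$. If $y$ and $g$ differed in both coordinates, $y$ would lie in $E$. So either $y=g$, or $g$ lies on the ray from $y$ along a step $v$ with $y\in D_v$. Each pair $(y,v)$ accounts for at most $n$ points $g$. Therefore
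$$n^2\le\#(S\cap D)+n\sum_v\#(S\cap D_v),$$
which says that $\kappa_\rho(z)\ge1$. The last assertion of the theorem follows from $s=a/\sqrt m$. □

### B.4 Hollow arrays

*Proof of Proposition 3.* The rim $L'$ has the same convex hull as $L$, and hence the same placement domain.

Let $z\in P$. By (11), the square $z-[0,ns]^2$ meets $R$. The connected set $R$ has width at least $ns$ along one axis, so it cannot lie in the interior of that square and must meet its boundary. The boundary lies in the union of the cells $C_{z-p}$ with $p\in L'$. Thus $z-L'$ meets $D$.

Take $\rho=\mathbf 1_D/m+\sum_v\mathbf 1_{D_v}$. If $z-L'\subset D$, the first term gives $\kappa_\rho(z)\ge1$. Otherwise the ring $z-L'$, which is connected by axis steps, contains a point of some $D_v$, and the second term does. By (12) and $m<4n$,
$$\frac1{|P|}\int\rho\le\frac1m+\frac4n\le\frac{17}m.\qquad\square$$
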